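\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\no{\noindent}
\def\qed{\hfill$\blacksquare$\smallskip}
\def\pf{\no\textit{Proof.} }
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cR{\mathcal{R}}
\def\cF{\mathcal{F}}
\def\cD{\mathcal{D}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\e{\varepsilon}
\def\1{\mathbf{1}}
\begin{document}

\title{The Value of a Short Forecast in Optimal Switching\\ with Signed Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $m$-modes optimal switching problem in finite horizon, with switching costs that depend on the price and may have either sign. The manager sees all or part of the driving Brownian motion a time $\delta$ in advance. The data are smooth with polynomial growth, and loops and terminal switches have a uniformly positive cost. As $\delta\to0$, the value of the forecast divided by $\sqrt{\delta\log(1/\delta)}$ lies asymptotically between $\Lambda$ and $\sqrt2\,\Lambda$, where $\Lambda$ measures the foreseeable volatility of the costs at the switching times. Both bounds are attained. If the costs also satisfy a strict triangle inequality and the diffusion is nondegenerate, the limit is exactly $\Lambda$ for almost every perturbation of the data in an explicit family. To first order, the forecast is then equivalent to a subsidy on each switch. The main tool is a generic uniqueness and stability theorem for the optimal strategy, which needs no regularity of the free boundaries.
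\end{abstract}

\no\textbf{Keywords.} Real options, Switching, Signed costs, Foresight, Stopping times, Variational inequalities, Generic uniqueness, L\'evy's modulus of continuity

\section{Introduction}
This paper determines what a short forecast is worth in the finite horizon switching problem, when the switching costs depend on the price and may be negative.

Think of a power plant with $m$ modes of production. In mode $i$ it earns $\psi_i(t,X_t)\,dt$, where $X$ is a diffusion of market prices with volatility $\sigma$. A move from $i$ to $j$ costs $g_{ij}(t,X_t)$. This amount is negative when, for instance, the move earns a public grant indexed on the price. The usual theory lets the manager observe only the past, but in practice she also has forecasts. Suppose that she sees a time $\delta$ ahead. Two questions arise:

$(i)$ how much does she gain?

$(ii)$ her state is now a piece of path; can her value still be computed from a system of variational inequalities in the price alone?

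Without forecast and with positive costs, the problem was solved by Djehiche, Hamad\`ene and Popier \cite{DHP} through Snell envelopes. El Asri and Hamad\`ene \cite{EH} and Hamad\`ene and Morlais \cite{HM} treated the associated system of PDEs. El Asri and Fakhouri \cite{EF} considered price-dependent costs of either sign as a model of grants, under a bound on the number of subsidised switches. Lundstr\"om, Nystr\"om and Olofsson \cite{LNO} and Martyr \cite{M} treated signed costs under other structural conditions. In all these works the strategies are non-anticipating.

Short foresight has been studied for a single stopping time with a martingale reward. Answering a question of Shiryaev, Bayraktar and Zhou \cite{BZ} proved that for a Brownian motion $B$,
\begin{equation}\label{BZ}
\sup_{\tau\le T}E[B_{(\tau-\delta)^+}]\sim\sqrt{2\delta\log(1/\delta)}\qquad(\delta\to0).
\end{equation}
Ernst, Rogers and Zhou \cite{ERZ} gave numerical bounds and nearly optimal rules for an exponential martingale. In these problems waiting is free, so the holder can wait for an increment of the size of L\'evy's modulus. In a switching problem waiting has a cost, which depends on unknown free boundaries. We know of no earlier asymptotic result in that situation.

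Let $V^\delta$ and $V$ be the values with and without forecast, and put
$$\e=\sqrt{\delta\log(1/\delta)}.$$
We assume that the data are smooth with polynomial growth, and that loops and terminal switches have a uniformly positive cost. The number of subsidised switches is not restricted. We first prove, for any number of modes and factors and without ellipticity, that
$$\Lambda\le\liminf_{\delta\to0}\frac{V^\delta-V}{\e}\le\limsup_{\delta\to0}\frac{V^\delta-V}{\e}\le\sqrt2\,\Lambda .$$
The constant $\Lambda$, defined in (\ref{Lambda}), comes from the problem without forecast. By contrast, $V^\delta-V=O(\delta)$ when the costs do not depend on the price.

The main result is that the factor $\sqrt2$ of (\ref{BZ}) is exceptional. Assume in addition a strict triangle inequality for the costs and a nondegenerate diffusion. Then, for almost every perturbation of the data in an explicit family of arbitrarily small perturbations, the optimal strategy $(\tau_n^*,\xi_n^*)_{n\ge1}$ without forecast is unique, and
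\begin{equation}\label{law}
V^\delta=V+\e\,E\Big[\sum_{\tau_n^*\le T}\big|\Pi\sigma^*\nabla g_{\xi^*_{n-1}\xi^*_n}\big|(\tau_n^*,X_{\tau_n^*})\Big]+o(\e).
\end{equation}
Here $\Pi$ is the projection on the foreseen part of the noise. Moreover $V^\delta$ is given, up to $o(\e)$, by the solution of
\begin{equation}\label{pdi}
\left\{\begin{array}{l}
\min\Big\{v_i-\max\limits_{j\ne i}(v_j-g_{ij}+s_{ij}),\ -\partial_tv_i-\mathcal Av_i-\psi_i\Big\}=0,\\
v_i(T,x)=0,\qquad i=1,\dots,m,
\end{array}\right.
\end{equation}
where $\mathcal A$ is the generator of $X$ and $s_{ij}$ is $\e|\Pi\sigma^*\nabla g_{ij}|$, capped at a fixed level. So the forecast itself acts as a negative switching cost.

The constant in (\ref{law}) depends on how long a switch can be postponed at a given loss. We show that for the same generic data, a strategy which loses $L$ switches within $L^{1-\eta}$ of the optimal times, for every $\eta>0$ and with probability tending to one as $L\to0$. Perturbing an obstacle problem to remove degenerate contact is the idea behind the generic regularity theorems of Monneau \cite{Mo} and of Figalli, Ros-Oton and Serra \cite{FRS}. Our argument is different and applies to systems: it combines Alexandrov's theorem on convex functions with a coupling estimate.

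The paper is organized as follows. Section 2 contains the problem and the assumptions. Section 3 gives a Verification Theorem and connects the problems with and without forecast. Section 4 proves the two bounds and the link with (\ref{pdi}). Section 5 deals with uniqueness and stability of the optimal strategy. Section 6 proves (\ref{law}) and gives exceptional data for which it fails.

\section{Formulation of the problem and assumptions}
\subsection{Setting of the problem}
Let $B$ be a $d$-dimensional Brownian motion with completed filtration $\mathbf F=(\cF_t)$. The price solves, in $\R^k$,
$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad X_0=x_0.$$
We put $\mathcal A=\frac12Tr[\sigma\sigma^*D^2]+b\cdot\nabla$ and $\cL=\partial_t+\mathcal A$, where $\sigma^*$ is the transpose of $\sigma$. We write
$$z=(t,x),\qquad z_s=(s,X_s),\qquad \mathbf d(z,z')=|t-t'|^{1/2}+|x-x'|.$$

Fix an orthogonal projection $\Pi$ of $\R^d$. The information of the manager with forecast is the usual augmentation $\mathbf G$ of
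$$\cF_t\vee\sigma\{\Pi B_s,\ s\le(t+\delta)\wedge T\}.$$
A perfect forecast corresponds to $\Pi=I$. The process $(I-\Pi)B$ is a $\mathbf G$-martingale.

A strategy $u=(\tau_n,\xi_n)_{n\ge1}$ consists of nondecreasing stopping times with values in $[0,T]\cup\{\infty\}$ and of modes $\xi_n\in\{1,\dots,m\}$, known at time $\tau_n$, with $\xi_n\ne\xi_{n-1}$. We set $\tau_0=0$, $\xi_0=1$, and $u_s=\xi_n$ on $(\tau_n,\tau_{n+1}]$. The strategy is admissible if its number of switches $N=\#\{n\ge1:\tau_n\le T\}$ is square integrable. For a family $(f_{ij})$ we abbreviate $f_{[n]}=f_{\xi_{n-1}\xi_n}$. The expected profit is
$$J(u)=E\Big[\int_0^T\psi_{u_s}(z_s)\,ds-\sum_{n\le N}g_{[n]}(z_{\tau_n})\Big].$$
Let $\cD$ and $\cD^\delta$ be the sets of admissible strategies for $\mathbf F$ and for $\mathbf G$. The two values are
$$V=\sup_{u\in\cD}J(u)\ \le\ V^\delta=\sup_{u\in\cD^\delta}J(u).$$

The volatility of a switching cost and the running cost of postponing the switch are
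$$a_{ij}=\sigma^*\nabla g_{ij},\qquad c_{ij}=\psi_j-\psi_i+\cL g_{ij}.$$
Indeed, if $\Phi_{ij}(t)=\int_t^T(\psi_j-\psi_i)(z_s)\,ds-g_{ij}(z_t)$, then
\begin{equation}\label{Phi}
\begin{gathered}
J(u)=E\Big[\int_0^T\psi_1(z_s)\,ds+\sum_{n\le N}\Phi_{[n]}(\tau_n)\Big],\\
d\Phi_{ij}(t)=-c_{ij}(z_t)\,dt-a_{ij}(z_t)\cdot dB_t.
\end{gathered}
\end{equation}
Finally we define
\begin{equation}\label{Lambda}
\Lambda_R=\lim_{L\downarrow0}\ \sup_{u\in\cD,\ J(u)\ge V-L}E\Big[\sum_{n\le N}|\Pi a_{[n]}(z_{\tau_n})|\wedge R\Big],\qquad\Lambda=\sup_{R>0}\Lambda_R .
\end{equation}
In particular $\Lambda\ge E\sum_{n\le N}|\Pi a_{[n]}(z_{\tau_n})|$ for every optimal $u\in\cD$.

\subsection{Assumptions}
The following three assumptions hold throughout.\medskip

\no{\bf[H1]}: $b$ and $\sigma$ are $C^\infty$ on $[0,T]\times\R^k$ and Lipschitz in $x$, uniformly in $t$. All their derivatives have polynomial growth.\medskip

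\no{\bf[H2]}: $\psi_i$ and $g_{ij}$ are $C^\infty$. They and all their derivatives have polynomial growth, and $g_{ii}=0$.\medskip

\no{\bf[H3]}: There is $\gamma>0$ such that:
\begin{itemize}
\item[$(i)$] $g_{i_1i_2}+\dots+g_{i_{p-1}i_p}+g_{i_pi_1}\ge\gamma$ for all distinct $i_1,\dots,i_p$ with $p\ge2$;
\item[$(ii)$] $g_{ij}(T,\cdot)\ge\gamma$ for $i\ne j$.
\end{itemize}
We put $\gamma_0=\gamma/(2m)$. The next two assumptions are used only in Sections 5 and 6.\medskip

\no{\bf[H4]}: $g_{ij}+g_{jl}\ge g_{il}+\gamma$ whenever $i\ne j$ and $j\ne l$.\medskip

\no{\bf[H5]}:
\begin{itemize}
\item[$(i)$] Let $V_\kappa(\lambda)$ be the value without forecast for the costs $g_{ij}+\lambda_{ij}e^{-\kappa t}$, $i\ne j$. For arbitrarily large $\kappa$ there are a vector $\pi$ and a constant $C$, which may depend on $\kappa$, such that $V_\kappa(\lambda)\le V+\pi\cdot\lambda+C|\lambda|^2$ for small $\lambda$.
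\item[$(ii)$] For $i\ne j$, the path $(z_t)_{t<T}$ a.s.\ avoids the set $\{c_{ij}=0,\ \sigma^*\nabla c_{ij}=0\}$.
\end{itemize}
Proposition \ref{generic} shows that [H5] is generic for a nondegenerate diffusion.

We denote by $\Xi\ge1$ a random variable with moments of all orders, which depends neither on $\delta$ nor on the strategy. When the diffusion starts from $(t,x)$, each moment of $\Xi$ is bounded by a polynomial in $|x|$. We call a function $f$ \emph{tame} if, for some $C$ and $q$,
$$|f(z)-f(z')|\le C(1+|x|+|x'|)^q\,\mathbf d(z,z').$$
For such $f$, standard SDE estimates and Kolmogorov's criterion show that $s\mapsto f(z_s)$ is H\"older continuous of every order below $\frac12$. Its supremum and its $\frac14$-H\"older constant are bounded by some $\Xi$.

\section{The Verification Theorem and the loss of a strategy}
\subsection{The Verification Theorem}
The following pathwise estimate controls the negative costs.

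\begin{lem}\label{count}
Let $(f_{ij})$ be tame functions which satisfy the inequality [H3]-(i). There is $\Xi$ such that a.s., for every sequence of $N$ successive switches,
$$\sum_{n\le N}f_{[n]}(z_{\tau_n})\ge\gamma_0N-\Xi .$$
\end{lem}
\pf Cut $[0,T]$ into intervals on which every $f_{ij}(z_s)$ oscillates by at most $\gamma_0$. By the H\"older bound, their number is at most some $\Xi$. Suppose that one interval contains $p$ switches, and freeze the $f_{ij}$ at its left end. This changes the sum by at most $p\gamma_0$. The walk splits into simple loops and a path of fewer than $m$ steps. Hence the frozen sum is at least $(p-m)\gamma/m-m\sup_{i,j,s}|f_{ij}(z_s)|$. Summing over the intervals gives the result.\qed

We use the following case of the results of \cite{HM}. Suppose that the profits, costs and terminal values are continuous with polynomial growth, that the costs are bounded below by a positive constant, and that the terminal values satisfy the obstacle inequalities. Then the system of variational inequalities has a unique continuous viscosity solution of polynomial growth. Along the diffusion, this solution solves the corresponding system of reflected BSDEs.

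\begin{thm}\label{verif} (Verification Theorem)
System (\ref{pdi}) with $s=0$ has a unique continuous viscosity solution $(v_i)$ of polynomial growth. Put $G_{ij}=v_i-v_j+g_{ij}\ge0$. Then:
\begin{itemize}
\item[(i)] $dv_i(z_s)=-\psi_i(z_s)\,ds-dK^i_s+dM^i_s$, where $M^i$ is a square integrable martingale. The process $K^i$ is continuous and nondecreasing, and it increases only when $\min_{j\ne i}G_{ij}(z_s)=0$.
\item[(ii)] $V=v_1(0,x_0)$, and every $u\in\cD$ satisfies $V-J(u)=E[\cR(u)]$, where the \emph{loss} of $u$ is
$$\cR(u)=\sum_i\int_0^T\1_{[u_s=i]}\,dK^i_s+\sum_{n\le N}G_{[n]}(z_{\tau_n})\ge0 .$$
\item[(iii)] Let $u^*$ be the \emph{canonical strategy}: in mode $i$, wait until some $G_{ij}$ with $j\neq i$ vanishes, and move to the smallest such $j$. Then $u^*$ is admissible and optimal.
\item[(iv)] The $v_i$ are tame, and every $u\in\cD$ satisfies
\begin{equation}\label{NR}
\gamma_0N\le\cR(u)+\Xi .
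\end{equation}
\end{itemize}
The same holds for any initial point and initial mode.
\end{thm}
\pf \emph{Step 1.} We make the costs positive by a smooth version of the classical shortest path potentials. For a path $\Gamma$ of distinct modes, possibly reduced to one mode, let $w_\Gamma$ be the sum of $g_{ij}-2\gamma_0$ along $\Gamma$. Let $\varphi^0_j$ be the minimum of $w_\Gamma$ over the paths which end at $j$. Loops have nonnegative weight, so $\varphi_j^0\le\varphi_i^0+g_{ij}-2\gamma_0$.

For a large constant $\beta$, the smooth function $\varphi_j=-\beta^{-1}\log\sum_\Gamma e^{-\beta w_\Gamma}$, with the sum over the same paths, lies in $[\varphi_j^0-\gamma_0,\varphi^0_j]$. Hence $g_{ij}+\varphi_i-\varphi_j\ge\gamma_0$. Apply \cite{HM} to these costs, the profits $\psi_i+\cL\varphi_i$ and the terminal values $-\varphi_i(T,\cdot)$, which are compatible by [H3]-(ii). Adding $\varphi_i$ to the solution gives $v_i$, its uniqueness, and (i).

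\emph{Step 2.} Apply (i) between consecutive switching times. For any $\mathbf F$-strategy with $N<\infty$ we get
\begin{equation}\label{path}
\int_0^T\psi_{u_s}(z_s)\,ds-\sum_{n\le N}g_{[n]}(z_{\tau_n})=v_1(0,x_0)-\cR(u)+\sum_i\int_0^T\1_{[u_s=i]}\,dM^i_s .
\end{equation}
The $G_{ij}$ are continuous and have the same loop sums as the $g_{ij}$. So the switching times of $u^*$ do not accumulate, and $\cR(u^*)=0$.

The supremum of the supermartingale $v_i(z_s)+\int_0^s\psi_i$ has an $L^2$ norm bounded by a polynomial in the initial point. By \cite[Ch.~VII]{DM}, so has its martingale part. Lemma \ref{count} for $g$ and (\ref{path}) then give such a bound for $\|N^*\|_2$, where $N^*$ is the number of switches of $u^*$. Taking expectations in (\ref{path}) proves (ii) and (iii).

\emph{Step 3.} Use at $(t,x')$ the strategy which is optimal at $(t,x)$. The bound on $\|N^*\|_2$ gives the required estimate of $v_i$ in $x$. Next let $t'<t$ and start from $(t',x)$. By (i),
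$$v_i(t',x)\ge E\Big[\int_{t'}^t\psi_{u_s}(z_s)\,ds-\sum_{\tau_n<t}g_{[n]}(z_{\tau_n})+v_{u_t}(z_t)\Big],$$
with equality for the canonical strategy. For that strategy, and for the one which never switches, replace the arguments of $g$ and $v$ by $(t,x)$ and drop the integral. The error is at most $C(1+|x|)^q\sqrt{t-t'}$. The resulting expression is at most $v_i(t,x)$, because $G\ge0$, and it equals $v_i(t,x)$ when there is no switch. So $v_i$ is tame. Lemma \ref{count} for $G$ now gives (\ref{NR}).\qed

From now on $\Xi$ is fixed so that Lemma \ref{count} holds for $g$ and $G$. We also require that it bounds the suprema and the $\frac14$-H\"older constants of $\psi_i$, $a_{ij}$, $c_{ij}$ and $G_{ij}$ along the path.

\subsection{Connection with the problem with forecast}
Set
\begin{align*}
w(\delta,h)&=\sup\{|B_t-B_s|:\ 0\le s\le t\le h,\ t-s\le\delta\},\\
\omega_\delta&=\max_{i,j}\ \sup_{0\le t-s\le\delta}|\Phi_{ij}(s)-\Phi_{ij}(t)-a_{ij}(z_s)\cdot(B_t-B_s)|.
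\end{align*}

\begin{lem}\label{levy}
(a) If $h/\delta\to\infty$, then $w(\delta,h)/\sqrt{2\delta\log(h/\delta)}\to1$ in probability.

(b) There is $C_1$ such that $\P[w(\delta,T)>C_1\e]\le\delta^8$ for small $\delta$. For every $p<\infty$ we have $\|w(\delta,T)\|_p=O(\e)$ and $\|\omega_\delta\|_p=O(\delta^{3/4})$.
\end{lem}
\pf Part (a) follows by scaling from L\'evy's theorem \cite[Ch.~I]{RY}, applied to a finite net of directions. For (b), cover $[0,T]$ by the intervals $[l\delta,(l+2)\delta]$. The bounds on $w$ follow from the reflection principle and a union bound. On one interval, freeze $a_{ij}$ at the left end. The Burkholder--Davis--Gundy inequality shows that this interval contributes $O(\delta)$ to $\omega_\delta$ in $L^p$. Hence $\|\omega_\delta\|_p=O(\delta^{1-1/p})$, and it suffices to consider $p\ge4$.\qed

As in \cite{BZ,ERZ}, we turn a decision with forecast into an ordinary one by delaying it by $\delta$.

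\begin{prop}\label{red}
For small $\delta$ there are a strategy $\hat u=(\theta_n,\xi_n)_{n\ge1}\in\cD$, random times $\tau_n\in[(\theta_n-\delta)^+,\theta_n]$ and an event $\Omega_\delta$ with the following properties. Put
$$Q_\delta=\e^{-1}\1_{\Omega_\delta}\sum_{n\le N}\Pi a_{[n]}(z_{\tau_n})\cdot(B_{\theta_n}-B_{\tau_n}),\qquad W_\delta=\1_{\Omega_\delta}\,\Xi N .$$
Then $|Q_\delta|\le C_1W_\delta$ and
\begin{equation}\label{red1}
V^\delta-V\le\e E[Q_\delta]+o(\e),\qquad E[\cR(\hat u)]=O(\e),\qquad E[(W_\delta-\Xi^2/\gamma_0)^+]\to0 .
\end{equation}
\end{prop}
\pf By Lemma \ref{count}, $J(u)\le C-\gamma_0E[N]$ on $\cD^\delta$. So $V^\delta$ is bounded, and a $\delta$-optimal $u=(\tau_n,\xi_n)\in\cD^\delta$ has $E[N]\le C$. Delete its switches of index greater than $\delta^{-2}$. By Lemma \ref{count}, applied to the deleted switches, $J$ decreases by at most $CE[\Xi\1_{[N>\delta^{-2}]}]=O(\delta)$. We may therefore assume that
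$$N\le\delta^{-2},\qquad E[N]\le C,\qquad J(u)\ge V^\delta-C\delta .$$
For $n\le N$ put $\theta_n=(\tau_n+\delta)\wedge T$. This defines $\hat u\in\cD$. By (\ref{Phi}) and Theorem \ref{verif}-(ii),
\begin{equation}\label{red2}
V^\delta-V\le E\Big[\sum_{n\le N}\big(\Phi_{[n]}(\tau_n)-\Phi_{[n]}(\theta_n)\big)\Big]-E[\cR(\hat u)]+C\delta .
\end{equation}
The $n$-th term is within $\omega_\delta$ of $a_{[n]}(z_{\tau_n})\cdot(B_{\theta_n}-B_{\tau_n})$. Since $(I-\Pi)B$ is a $\mathbf G$-martingale, we may replace $a_{[n]}$ by $\Pi a_{[n]}$ under the expectation. Let
$$\Omega_\delta=[w(\delta,T)\le C_1\e,\ \omega_\delta\le\delta^{2/3},\ \Xi\le\delta^{-1/8}].$$
Its complement has probability $O(\delta^8)$. As $N\le\delta^{-2}$, the complement contributes $O(\delta^2)$ to the sum, by the Cauchy--Schwarz inequality. Thus
$$0\le V^\delta-V\le\e E[Q_\delta]-E[\cR(\hat u)]+C\delta^{2/3}.$$
Clearly $|Q_\delta|\le C_1W_\delta$, and (\ref{NR}) gives $\gamma_0W_\delta\le\delta^{-1/8}\cR(\hat u)+\Xi^2$. Since $\e\delta^{-1/8}\to0$, we obtain $E[\cR(\hat u)]=O(\e)$, and then the rest of (\ref{red1}).\qed

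The last relation in (\ref{red1}) shows that events of vanishing probability can be neglected in $E[Q_\delta]$.

\begin{remark}
If the costs do not depend on $x$, then $a_{ij}=0$ and each term of the sum in (\ref{red2}) is at most $\delta\,\Xi$. Hence $V^\delta-V\le\delta E[W_\delta]+C\delta=O(\delta)$.
\end{remark}

\section{Bounds for the value of the forecast}
\subsection{The two bounds}
\begin{thm}\label{bounds}
Assume [H1]--[H3]. Then $\Lambda<\infty$ and
$$\Lambda\le\liminf_{\delta\to0}\frac{V^\delta-V}{\e}\le\limsup_{\delta\to0}\frac{V^\delta-V}{\e}\le\sqrt2\,\Lambda .$$
\end{thm}
\pf \emph{Upper bound.} Fix $R$ and $\eta>0$. By Lemma \ref{levy}-(a), with probability tending to one,
$$Q_\delta\le(\sqrt2+\eta)\Big(\sum_{n\le N}|\Pi a_{[n]}(z_{\theta_n})|\wedge R+W_\delta\1_{[\Xi>R]}+\delta^{1/4}W_\delta\Big).$$
By (\ref{red1}) and the definition of $\Lambda_R$,
$$\limsup_{\delta\to0}E[Q_\delta]\le(\sqrt2+\eta)\big(\Lambda_R+\gamma_0^{-1}E[\Xi^2\1_{[\Xi>R]}]\big).$$
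Let $R\to\infty$ and $\eta\to0$. Since $E[Q_\delta]$ is bounded, the lower bound will also show that $\Lambda<\infty$.

\emph{Lower bound.} Fix $R$, an integer $n_0$ and $\beta\in(0,1)$. Put $\nu=\lceil\delta^{-\beta/2}\rceil$ and $h=\nu\delta$, so that $h=o(\e)$. Choose $u=(\tau_n,\xi_n)\in\cD$ with $E[\cR(u)]\le\delta$ for which the expectation in (\ref{Lambda}) is at least $\Lambda_R-\delta$.

Call $n$ \emph{active} if $n\le n_0$ and $\tau_n\le T-n_0h$. A switch after $T-n_0h$ has loss at least $\gamma-\Xi(n_0h)^{1/4}$, by [H3]-(ii), so it occurs with vanishing probability. Together with (\ref{NR}), this gives
\begin{equation}\label{active}
E\Big[\sum_{n\text{ active}}|\Pi a_{[n]}(z_{\tau_n})|\Big]\ge\Lambda_R-RE[(\Xi/\gamma_0-n_0)^+]-o(1).
\end{equation}
After the $n_0$-th switch, replace $u$ by the canonical strategy. This preserves (\ref{active}), does not increase the loss, and ensures that $N\le n_0+\Xi/\gamma_0$.

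We now postpone each active switch until a large increment is foreseen. Put $\theta_0=0$, and for $n\le N$ put $\rho_n=\tau_n\vee\theta_{n-1}$. If $n$ is not active, let $\tau_n'=\theta_n=\rho_n$. If $n$ is active, let $\tau_n'$ be the first of the times $t=\rho_n+l\delta$, $0\le l<\nu$, at which
\begin{equation}\label{test}
\Pi a_{[n]}(z_{\tau_n})\cdot(B_{t+\delta}-B_t)\ge\beta\e\,|\Pi a_{[n]}(z_{\tau_n})|,
\end{equation}
or the last of these times if there is none. In this case set $\theta_n=\tau_n'+\delta$.

Then $u'=(\tau_n',\xi_n)$ belongs to $\cD^\delta$. The $\theta_n$ are $\mathbf F$-stopping times, and $\tau_n\le\theta_n\le(\tau_n+n_0h)\wedge T$ for $n\le N$. By (\ref{Phi}) and optional stopping,
$$\Big|E\sum_{n\le N}\big(\Phi_{[n]}(\theta_n)-\Phi_{[n]}(\tau_n)\big)\Big|\le n_0h\,E[\Xi N]=o(\e).$$
Lemma \ref{levy}-(b), the martingale property of $(I-\Pi)B$ and the continuity of $a$ give
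$$E\sum_{n\le N}\big(\Phi_{[n]}(\tau'_n)-\Phi_{[n]}(\theta_n)\big)=E\sum_{n\text{ active}}\Pi a_{[n]}(z_{\tau_n})\cdot(B_{\theta_n}-B_{\tau_n'})+o(\e).$$
Given $\cF_{\rho_n}$, the $\nu$ tests (\ref{test}) are independent, and each succeeds with probability at least $\delta^{\beta^2/2+o(1)}$. Since $\beta^2<\beta$, the probability that all of them fail tends to zero. By Lemma \ref{levy}-(b), this event contributes $o(\e)$. Therefore
$$J(u')\ge V+\beta\e\,E\sum_{n\text{ active}}|\Pi a_{[n]}(z_{\tau_n})|-o(\e).$$
Use (\ref{active}), and let successively $\delta\to0$, $n_0\to\infty$, $R\to\infty$ and $\beta\to1$.\qed

\subsection{Connection with the system of variational inequalities}
\begin{prop}\label{subsidy}
Assume [H1]--[H3] and let $s_{ij}=\min\{\e|\Pi a_{ij}|,\gamma_0/2\}$. Then (\ref{pdi}) has a unique continuous viscosity solution $(v_i^\delta)$ of polynomial growth, and
$$v_1^\delta(0,x_0)=V+\e\Lambda+o(\e).$$
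\end{prop}
\pf Since $0\le s_{ij}\le\gamma_0/2$, Steps 1 and 2 of the proof of Theorem \ref{verif} apply to the costs $g_{ij}-s_{ij}$. They give existence, uniqueness and
$$v_1^\delta(0,x_0)-V=\max_{u\in\cD}E\Big[\sum_{n\le N}s_{[n]}(z_{\tau_n})-\cR(u)\Big].$$
When $\e R\le\gamma_0/2$, the right-hand side is at least $\e\Lambda_R$.

Conversely, (\ref{NR}) gives $\sum_ns_{[n]}(z_{\tau_n})\le\cR(u)/2+\e\,\Xi^2/\gamma_0$. So a maximizer satisfies $E[\cR(u)]=O(\e)$. Using the same bound on $[\Xi>R]$, we get
$$v_1^\delta(0,x_0)-V\le\e\big(\Lambda_R+o(1)+\gamma_0^{-1}E[\Xi^2\1_{[\Xi>R]}]\big).$$
It remains to let $R\to\infty$.\qed

\section{Uniqueness and stability of the optimal strategy}
In this section [H4] holds. It implies that
\begin{equation}\label{sep}
G_{ij}+G_{jl}\ge\gamma\qquad(i\ne j,\ j\ne l).
\end{equation}
Hence $K^j$ is constant while $G_{ij}<\gamma$. So if $\alpha\le\theta$ are stopping times and $G_{ij}(z_s)<\gamma$ on $[\alpha,\theta)$, then
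\begin{equation}\label{dyn}
E\big[G_{ij}(z_\theta)-G_{ij}(z_\alpha)+K^i_\theta-K^i_\alpha\,\big|\,\cF_\alpha\big]=E\Big[\int_\alpha^\theta c_{ij}(z_s)\,ds\,\Big|\,\cF_\alpha\Big].
\end{equation}
We need three lemmas, in which $i\ne j$ are fixed.

\begin{lem}\label{sign}
If $G_{ij}(z)=0$, then either $c_{ij}(z)>0$, or $c_{ij}(z)=0$ and $\sigma^*\nabla c_{ij}(z)=0$.
\end{lem}
\pf Start from $z=(t,x)$, and note that $t<T$ by [H3]-(ii). The probability that $G_{ij}$ reaches $\gamma$ before $t+2h$ is smaller than any power of $h$. So (\ref{dyn}) gives
$$E\int_t^\theta c_{ij}(z_s)\,ds\ge-Ch^2$$
for every stopping time $\theta\le t+2h$. The choice $\theta=t+h$ yields $c_{ij}(z)\ge0$.

Suppose that $c_{ij}(z)=0$, and put $y=\sigma^*\nabla c_{ij}(z)$. Then $E|c_{ij}(z_s)-y\cdot(B_s-B_t)|\le C(s-t)$. Take $\theta=t+2h$ if $y\cdot(B_{t+h}-B_t)<0$, and $\theta=t+h$ otherwise. The expectation above equals $-|y|h^{3/2}/\sqrt{2\pi}+O(h^2)$. Hence $y=0$.\qed

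Let $G_{ij}(z)\le\gamma/2$, and start the diffusion from $z=(t,x)$. Let $\rho$ be the first time at which $\min_{l\ne i}G_{il}=0$ or $G_{ij}=\gamma/2$. We have $\rho<T$ by [H3]-(ii). Let $\cE$ be the event that the canonical strategy from mode $i$ does \emph{not} switch to $j$ at time $\rho$. Define
$$H(z)=E[\rho-t+\1_{\cE}].$$
The next lemma says that $G_{ij}$ is flat where $H$ is small. Related estimates of the gradient by the expected stopping time appear in \cite{DS}.

\begin{lem}\label{flat}
Let $R>0$ and $\eta\in(0,1)$. There is $C$ such that, whenever $G_{ij}(z)\le\gamma/2$, $t'\le t$ and $|x|,|x'|\le R$,
$$G_{ij}(z)-G_{ij}(z')\le C\,\mathbf d(z,z')\,H(z)^{1-\eta}.$$
\end{lem}
\pf Run the diffusions from $z$ and from $z'$ with the same Brownian motion, indexed by the elapsed time $s\le T-t$. Denote the two space-time paths by $y_s$ and $y_s'$. Put
$$\Delta=\sup_s\big(|c_{ij}(y_s)-c_{ij}(y'_s)|+|G_{ij}(y_s)-G_{ij}(y'_s)|\big).$$
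Since $c_{ij}$ and $G_{ij}$ are tame, [H1] gives $\|\Delta\|_p\le C_{p,R}\,\mathbf d(z,z')$ for every $p<\infty$.

Let $\zeta$ be the minimum of $\rho-t$ and the first $s$ at which $G_{ij}(y_s')\ge3\gamma/4$. Apply (\ref{dyn}) to both paths up to $\zeta$. Along the first one $K^i$ is constant. Therefore
$$G_{ij}(z)-G_{ij}(z')\le E\big[\zeta\Delta+G_{ij}(y_\zeta)-G_{ij}(y'_\zeta)\big].$$
If $\zeta<\rho-t$, the last difference is negative. If $\zeta=\rho-t$ and $\cE$ fails, it is nonpositive, because $G_{ij}(y_\zeta)=0$. So the right-hand side is at most $E[\Delta(\rho-t+\1_\cE)]$. Since $\rho-t+\1_\cE\le T+1$, H\"older's inequality concludes the proof.\qed

We now show that the perturbation in [H5]-(i) detects $H$. Let
$$D(u)=\sum_{n\le N}e^{-\kappa\tau_n}\1_{[\xi_{n-1}=i,\ \xi_n=j]},$$
and let $D_l(z)$ be the expectation of $D$ for the canonical strategy started from $z$ in mode $l$.

\begin{lem}\label{detect}
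Let $R>0$. For all large $\kappa$, whenever $G_{ij}(z)\le\gamma/2$ and $|x|\le R$,
$$e^{-\kappa t}+D_j(z)-D_i(z)\ge\tfrac12e^{-\kappa T}H(z).$$
\end{lem}
\pf Neither strategy switches before $\rho$; for the one started in $j$ this follows from (\ref{sep}). By the strong Markov property, the left-hand side equals
\begin{equation}\label{split}
E[e^{-\kappa t}-e^{-\kappa\rho}]+E[e^{-\kappa\rho}+D_j(z_\rho)-D_i(z_\rho)].
\end{equation}
Outside $\cE$ the second integrand is zero.

On $\cE$, the process $G_{ij}$ must move by at least $\gamma/2$ after $\rho$ before the strategy started in $i$ can switch from $i$ to $j$. This is clear if $G_{ij}(z_\rho)=\gamma/2$. Otherwise the strategy leaves for a third mode at time $\rho$, and by (\ref{sep}) we have $G_{ij}\ge\gamma$ when it re-enters $i$.

Restart the diffusion from $z_\rho$. Such a move takes a time at least $(\gamma/(2\Xi))^4$, and the canonical strategy switches at most $\Xi/\gamma_0$ times. Using $e^{-y}\le1/y$, we find an integer $q\ge1$ and a constant $C$, both independent of $\kappa$, such that
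$$D_i(z_\rho)\le C\kappa^{-1}e^{-\kappa\rho}(1+|X_\rho|)^{2q}\quad\text{on }\cE.$$
Put $F(y)=|y-x|^{2q}$. Choose $C_R\ge1$ such that $C(1+|y|)^{2q}\le C_R(1+F(y))$ and $\mathcal AF\le C_R(1+F)$ for all $|x|\le R$. For $\kappa\ge2C_R$, It\^o's formula gives
$$E[e^{-\kappa\rho}F(X_\rho)]\le C_RE\int_t^\rho e^{-\kappa s}ds\le E[e^{-\kappa t}-e^{-\kappa\rho}].$$
It follows that
$$E[\1_\cE D_i(z_\rho)]\le\tfrac12E[\1_\cE e^{-\kappa\rho}]+\tfrac12E[e^{-\kappa t}-e^{-\kappa\rho}].$$
Since $D_j\ge0$, the quantity (\ref{split}) is at least $\frac12E[e^{-\kappa t}-e^{-\kappa\rho}+\1_\cE e^{-\kappa\rho}]$. This is at least $\frac12e^{-\kappa T}H(z)$.\qed

Write $u^*=(\tau_n^*,\xi_n^*)$. For $r>0$ define the $\mathbf F$-stopping times
$$\alpha_n=\inf\Big\{s\in[\tau^*_{n-1},T]:\ \min_{l\ne\xi^*_{n-1}}G_{\xi^*_{n-1}l}(z_s)\le r\Big\},\qquad\inf\emptyset=\infty .$$
By continuity, $\alpha_n\uparrow\tau_n^*$ as $r\downarrow0$ for $n\le N^*$, and a.s.\ $\alpha_{N^*+1}=\infty$ for small $r$. The main result of this section is the following.

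\begin{thm}\label{stab}
Assume [H1]--[H5]. Let $\eta\in(0,1)$ and $h=r^{1-\eta}$. There are events $\Omega^r$, with $\P[\Omega^r]\to1$ as $r\to0$, such that for every $u\in\cD$, on $\Omega^r\cap[\cR(u)<r]$,
$$N=N^*,\qquad\xi_n=\xi_n^*,\qquad\alpha_n\le\tau_n\le\alpha_n+h\qquad(n\le N^*).$$
In particular $u^*$ is the only optimal strategy in $\cD$.
\end{thm}
\pf Fix $n$, $i\ne j$ and $R>1$. Choose $\kappa$ for which both [H5]-(i) and Lemma \ref{detect} hold. Let $E[\cR(u)]\le r$ with $r$ small. Use $u$ in the problem with $\lambda_{ij}=\pm\sqrt r$ and all other parameters zero. Then
$$V-r\mp\sqrt r\,E[D(u)]\le V\pm\pi_{ij}\sqrt r+Cr .$$
Hence any two strategies $u',u''$ of expected loss at most $r$ satisfy
\begin{equation}\label{sqrt}
|E[D(u')]-E[D(u'')]|\le C\sqrt r .
\end{equation}

\emph{Step 1: there are no ties.} Consider the event
$$A=[n\le N^*,\ \xi^*_{n-1}=i,\ \xi_n^*\ne j,\ G_{ij}(z_{\tau_n^*})=0,\ |X_{\tau_n^*}|\le R].$$
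On $A$ we have $H(z_{\tau_n^*})=1$. Modify $u^*$ on $A$ by moving to $j$ at $\tau_n^*$ and continuing canonically. The new strategy has zero loss. By Lemma \ref{detect}, it increases $E[D]$ by at least $\frac12e^{-\kappa T}\P[A]$. So $\P[A]=0$ by (\ref{sqrt}).

Combine this with Lemma \ref{sign} and [H5]-(ii). Almost surely, if the $n$-th switch of $u^*$ goes from $i$ to $j$, then
\begin{equation}\label{good}
G_{il}(z_{\tau_n^*})>0\ \text{ for }l\notin\{i,j\},\qquad c_{ij}(z_{\tau_n^*})>0 .
\end{equation}

\emph{Step 2: waiting for a time $h$ costs at least $r$.} Write $\alpha=\alpha_n$, and now let
$$A=[\alpha<T,\ \xi^*_{n-1}=i,\ G_{ij}(z_\alpha)\le r,\ c_{ij}(z_\alpha)\ge1/R,\ |X_\alpha|\le R-1]\in\cF_\alpha .$$
On $A$, let $\theta$ be the first time $s\ge\alpha$ at which one of the following holds:
$$s=\alpha+h,\qquad K^i_s-K^i_\alpha=r,\qquad G_{ij}(z_s)=\gamma/2,\qquad|X_s|=R .$$
Note that $\theta<T$. Consider two strategies which coincide with $u^*$ outside $A$ and have the same first $n-1$ switches as $u^*$. On $A$, the strategy $u'$ moves to $j$ at time $\alpha$, while $u''$ stays in $i$ until $\theta$. Both then continue canonically.

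Each of them has loss at most $r$, and by (\ref{sep}) $u'$ stays in $j$ up to $\theta$. Lemma \ref{detect} gives
\begin{align*}
E[D(u')-D(u'')]&=E\big[\1_A\big(e^{-\kappa\alpha}+D_j(z_\theta)-D_i(z_\theta)\big)\big]\\
&\ge\tfrac12e^{-\kappa T}E[\1_AH(z_\theta)].
\end{align*}
By (\ref{sqrt}), $E[\1_AH(z_\theta)]\le C\sqrt r$. Moreover $\|\1_A\mathbf d(z_\theta,z_\alpha)\|_p\le C_p\sqrt h$ for every $p<\infty$. Apply Lemma \ref{flat} with $\eta/2$, and then H\"older's inequality:
$$E[\1_A(G_{ij}(z_\theta)-G_{ij}(z_\alpha))]\le C\sqrt h\;r^{(1-\eta/2)/2}=Ch\,r^{\eta/4}.$$
On the other hand, by (\ref{dyn}) the left-hand side is at least
$$E\Big[\1_A\int_\alpha^\theta c_{ij}(z_s)\,ds\Big]-r\ \ge\ R^{-1}E[\1_A(\theta-\alpha)]-Ch^{3/2}-r .$$
Thus $E[\1_A(\theta-\alpha)]=o(h)$, and $\P[A,\ \theta=\alpha+h]\to0$. By continuity, the last two conditions in the definition of $\theta$ also have vanishing probability. Hence
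$$\P[A,\ K^i_{(\alpha+h)\wedge T}-K^i_\alpha<r]\to0 .$$
By (\ref{good}), the events $A$ cover $[n\le N^*,\ \xi_{n-1}^*=i,\ \xi_n^*=j]$, up to a probability which vanishes as $r\to0$ and then $R\to\infty$.

\emph{Step 3: conclusion.} Let $r<\gamma/2$. Let $\Omega^r$ be the event that $\alpha_{N^*+1}=\infty$ and that, for each $n\le N^*$, with $(i,j)=(\xi^*_{n-1},\xi^*_n)$:
\begin{itemize}
\item[(a)] $\alpha_n+h<T$ and $K^i_{\alpha_n+h}-K^i_{\alpha_n}\ge r$;
\item[(b)] on $[\alpha_n,\alpha_n+h]$ we have $G_{ij}\le\gamma/2$, and $G_{il}>r$ for $l\notin\{i,j\}$.
\end{itemize}
Since $N^*<\infty$, Steps 1 and 2 show that $\P[\Omega^r]\to1$.

On $\Omega^r$, (a) implies that $\tau_n^*\in[\alpha_n,\alpha_n+h]$. By (b) and (\ref{sep}), $\alpha_{n+1}>\alpha_n+h$, and all the $G_{jl}$ with $l\ne j$ exceed $r$ on $[\alpha_n,\alpha_{n+1})\cap[0,T]$.

Now suppose that $\cR(u)<r$, and argue by induction on $n$. The strategy $u$ cannot make its $n$-th switch before $\alpha_n$, since this switch alone would lose more than $r$. By (a) it must make it by time $\alpha_n+h$, and by (b) it must move to $\xi_n^*$. Since $\alpha_{N^*+1}=\infty$, there is no further switch after the $N^*$-th. Uniqueness follows by taking $\cR(u)=0$ and letting $r\to0$.\qed

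\section{The exact value of the forecast}
We first show that [H5] is generic. Call the diffusion \emph{nondegenerate} if it a.s.\ stays in an open set $O$ such that $\sigma\sigma^*$ is invertible on $[0,T]\times O$. Geometric Brownian motion is an example.

Let $e_0,\dots,e_{2k}$ be the functions $1,\sin x_1,\cos x_1,\dots,\sin x_k,\cos x_k$. Fix any $\chi\in(0,\gamma/10]$ and consider the data
\begin{equation}\label{pert}
\tilde g_{ij}=g_{ij}+\chi\sum_{n\ge1}2^{-n}\lambda_{ij}^ne^{-nt}\quad(i\ne j),\qquad\tilde\psi_i=\psi_i+\chi\sum_{l=0}^{2k}\mu_{il}\,e_l(x).
\end{equation}
The parameters $\lambda_{ij}^n$ and $\mu_{il}$ range over $[-1,1]$, with the product of the uniform laws. This perturbation does not change $a_{ij}$.

\begin{prop}\label{generic}
Assume [H1]--[H4] and that the diffusion is nondegenerate. Then for almost every choice of the parameters, the data (\ref{pert}) satisfy [H1]--[H5], with $\gamma/2$ in place of $\gamma$.
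\end{prop}
\pf The perturbations have bounded derivatives of all orders and change each cost by at most $\chi$. So only [H5] needs a proof. The value depends continuously on the parameters, and so do the derivatives of $\tilde c_{ij}$. The exceptional sets below are therefore measurable, and Fubini's theorem applies.

Fix $n$ and all the parameters except $\lambda^n$. The value is a finite supremum of affine functions of $\lambda^n$, hence convex. By Alexandrov's theorem \cite[\S6.4]{EG}, it has a second order expansion at almost every point. So almost every parameter satisfies [H5]-(i) for all positive integers $\kappa$.

Next fix $i\ne j$ and all the parameters except $(\mu_{jl})_l$. For each $x$, the vectors $(e_l(x),\nabla e_l(x))$ span $\R^{k+1}$. Hence $(t,x,\mu_j)\mapsto(\tilde c_{ij},\nabla\tilde c_{ij})$ is a submersion. By the transversality theorem \cite[Ch.~2]{GP}, for almost every $\mu_j$ the origin is a regular value of this map of $(t,x)\in(0,T)\times\R^k$. Its zeros are then isolated, hence countable. Also $\tilde c_{ij}(0,x_0)\ne0$ for almost every $\mu_j$.

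For $t>0$, the law of $X_t$ is absolutely continuous, by the Bouleau--Hirsch theorem \cite[Th.~2.3.1]{Nu}. So the path a.s.\ avoids these zeros. Finally, on $O$ the equation $\sigma^*\nabla\tilde c_{ij}=0$ is equivalent to $\nabla\tilde c_{ij}=0$. This proves [H5]-(ii).\qed

We can now prove the main result.

\begin{thm}\label{main}
Assume [H1]--[H5], and let $u^*$ be the unique optimal strategy without forecast. Then
$$\lim_{\delta\to0}\frac{V^\delta-V}{\sqrt{\delta\log(1/\delta)}}=\Lambda=E\Big[\sum_{n\le N^*}\big|\Pi\sigma^*\nabla g_{\xi^*_{n-1}\xi^*_n}\big|(\tau_n^*,X_{\tau_n^*})\Big].$$
Moreover $V^\delta=v_1^\delta(0,x_0)+o(\e)$, where $v^\delta$ is the viscosity solution of Proposition \ref{subsidy}. In particular, under [H1]--[H4] and for a nondegenerate diffusion, these conclusions hold for almost all data (\ref{pert}).
\end{thm}
\pf Denote by $S$ the sum inside the expectation, so that $E[S]\le\Lambda$. By Theorem \ref{bounds} and Propositions \ref{red} and \ref{subsidy}, it suffices to show that $\limsup E[Q_\delta]\le E[S]$.

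Fix $\eta\in(0,1)$, and put $r=\delta^{(1-\eta)/2}$ and $h=r^{1-\eta}$. Let $\hat u=(\theta_n,\xi_n)$ and $\tau_n$ be as in Proposition \ref{red}. The assertions below hold with probability tending to one.

Since $E[\cR(\hat u)]=O(\e)=o(r)$, we have $\cR(\hat u)<r/2$. By Theorem \ref{stab}, $\hat u$ makes the same switches as $u^*$, at times $\theta_n\in[\alpha_n,\alpha_n+h]$.

We claim that also $\tau_n\ge\alpha_n$. The paths $G_{ij}(z_s)$ are H\"older continuous of every order below $\frac12$, so they move by $o(r)$ in a time $\delta$. As $G_{[n]}(z_{\theta_n})<r/2$, we get $G_{[n]}(z_{\tau_n})<r$. Moreover $\tau_n\ge\tau_{n-1}^*$. This is trivial for $n=1$. For $n\ge2$ it holds because $\tau_n\ge\alpha_n-\delta$, because $\alpha_n\to\tau_n^*$, and because $\tau_n^*>\tau_{n-1}^*$ by (\ref{sep}). The claim follows from the definition of $\alpha_n$.

Thus $[\tau_n,\theta_n]\subset[\alpha_n,\alpha_n+h]$. Since $\alpha_n$ is an $\mathbf F$-stopping time, Lemma \ref{levy}-(a) applies to $B_{\alpha_n+\cdot}-B_{\alpha_n}$. We have
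$$2\log(h/\delta)=\big(2-(1-\eta)^2\big)\log(1/\delta)\le(1+2\eta)\log(1/\delta).$$
Hence $|B_{\theta_n}-B_{\tau_n}|\le(1+2\eta)\e$ for all $n\le N^*$. By continuity of $a$, it follows that $Q_\delta\le(1+2\eta)S+\eta$.

By (\ref{red1}), the exceptional event does not contribute to the limit of $E[Q_\delta]$. So $\limsup E[Q_\delta]\le(1+2\eta)E[S]+\eta$, and it remains to let $\eta\to0$.\qed

The last example shows that [H5] cannot be dropped, even for Brownian prices, and that the upper bound of Theorem \ref{bounds} is attained.

\begin{example}\rm
Take $m=2$, $T=2$, $X=B$ in dimension one, and $\Pi=1$. Let $c$ be a smooth function with the sign of $t-1$ and with $\int_1^2c(t)\,dt=2$. Put
$$g_{12}=1+2(2-t)\sin x,\quad g_{21}=2-g_{12},\quad\psi_1=0,\quad\psi_2=c(t)-\cL g_{12}.$$
Then [H1]--[H4] hold with $\gamma=1$. By (\ref{Phi}),
$$J(u)=E\Big[\int_0^2c(t)\1_{[u_t=2]}\,dt-N\Big],\qquad u\in\cD .$$
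So $V=1$, and it is optimal to switch once, at time $1$. Along any maximizing sequence, $N\to1$ in $L^1$ and $\tau_1\to1$ in probability. Hence $\Lambda=2E|\cos B_1|$.

Take first $c(t)=2p(t-1)^{p-1}$ with $p\ge2$ even. A single switch at time $\theta$ loses $2E|\theta-1|^p$. So with probability tending to one, the strategy of Proposition \ref{red} switches once, within $\delta^{(1-\eta)/(2p)}$ of time $1$. Lemma \ref{levy}-(a), applied to this deterministic interval, gives the upper bound $\sqrt{2-(1-\eta)/p}\;\Lambda$.

Conversely, run the tests (\ref{test}) from time $1$ during a time $h=\delta^{(1+\eta)/(2p)}$. Waiting costs at most $2h^p=o(\e)$. One of the $\lfloor h/\delta\rfloor$ tests succeeds with probability tending to one, provided that $\beta^2<2-(1+\eta)/p$. Letting $\eta\to0$, we conclude that
$$\lim_{\delta\to0}\frac{V^\delta-V}{\e}=\sqrt{2-1/p}\;\Lambda .$$
If $c$ vanishes to infinite order at $t=1$, the lower bound holds for every $p$, and the limit is $\sqrt2\,\Lambda$.
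\end{example}

\end{document}
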